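# Exact Multi-Task Subspace Segmentation from Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for subspace segmentation need an affinity graph that has no edges between subspaces and is connected within each one. Wang, Wipf, Ling, Chen and Wassell (2015) obtained both properties at the global optima of a Bayesian multi-task objective. Their result assumes noiseless data, a vanishing noise parameter, and an unspecified large coupling weight. We remove all three restrictions for the same objective. Under their minimal sampling condition, we give explicit finite parameters at which every global minimizer is exactly block sparse, has diameter at most four in each cluster, and has a weight matrix equal to a normalized cluster indicator. For balanced Gaussian clusters with polynomially many points, we show that exact segmentation survives inverse-polynomial adversarial noise on every arrangement of non-nested subspaces, including nearly coincident hyperplanes. The closest earlier connectivity guarantee requires noise that is exponentially small in the subspace dimension.

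## 1. Introduction

A single low-dimensional subspace can be fitted to data by an eigen-decomposition. With several subspaces, one must also decide which points belong together, usually without knowing the number of subspaces or their dimensions.

Formally, let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^D$, $K\ge2$, have dimensions $1\le D_k<D$. Write $\Pi_k$ and $\Pi_k^\perp$ for the orthogonal projectors onto $\mathcal S_k$ and its complement. The indices $1,\dots,N$ are partitioned into clusters $\mathcal C_k$ of sizes $N_k$, and we observe

$$x_j=y_j+e_j,\qquad 0\ne y_j\in\mathcal S_k\ \ (j\in\mathcal C_k),\qquad \|e_j\|\le\varepsilon\|y_j\|,$$

with $\varepsilon<1$. The errors may be chosen by an adversary who sees all the data. The points $x_j$ and $y_j$ are the columns of $X$ and $Y$.

A self-expressive method finds $X\approx XZ$ with $\operatorname{diag}Z=0$ and clusters the graph $A=|Z|+|Z|^\top$. Sparsity helps remove edges between clusters, but it can also disconnect a cluster. Multi-task subspace clustering (MTSC) addresses this by learning shared priors for the columns of $Z$ (Wang et al., 2015). Our contributions are:

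- Optimality conditions that control every shared prior at a global minimizer (Section 3).
- A finite, deterministic and noise-tolerant strengthening of the main result of Wang et al., which also determines the form of the minimizers (Section 4).
- Exact segmentation under inverse-polynomial noise, with no affinity condition and no post-processing (Sections 4 and 5).

As in the original result, the guarantees concern global minimizers. We make no claim about the time needed to find one.

## 2. Limitations of Existing Guarantees

**Multi-Task Subspace Clustering:** MTSC has a noise parameter $\nu$ and a coupling weight $\beta$. Lemma 2 of Wang et al. (2015) treats generic noiseless data with $N_k>D_k$. It states that, as $\nu\to0$, some sufficiently large $\beta$ makes every global optimum block sparse and connected. It supplies no value of either parameter and does not allow noise.

**Sparsest Representations:** For generic noiseless data, $\ell_0$ minimization is block sparse (Yang et al., 2016), and merging components with equal spans then recovers the clusters (Wang, Wang & Singh, 2016). Yang & Li (2022) prove block sparsity under noise, assuming either an affinity bound or that each point is far from all low-dimensional spans involving a foreign point. They do not prove connectivity. Xin et al. (2017) study a related data-dependent sparsity penalty.

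**Connectivity Under Noise:** Sparse affinity graphs can be disconnected (Nasihatkon & Hartley, 2011). The closest general remedy is that of Wang, Wang & Singh (2016). They assume block sparsity, then merge components using the known number $K$ and a known common dimension $d$. Their noise level must lie below the least singular value of *every* set of $d$ points in a cluster. For a Gaussian cluster with at least $2d$ points, this minimum is exponentially small in $d$ with high probability (see Shmalo, 2026).

**Other Methods:** Noisy $\ell_1$ minimization (Soltanolkotabi et al., 2014) and thresholding (Heckel & Bölcskei, 2015) are efficient. Where their guarantees apply, they allow more noise than ours. They require small normalized affinity, however, which excludes hyperplanes. Methods that fit subspaces directly (e.g., Lerman & Zhang, 2011) are given the number and dimensions of the subspaces.

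To our knowledge, no self-expressive program was previously shown to be both block sparse and connected at inverse-polynomial noise for all non-nested arrangements.

## 3. The Multi-Task Objective

For $\lambda\in[0,\infty)^N$ let $\Sigma(\lambda)=\nu I+\sum_l\lambda_lx_lx_l^\top$, and let $\Sigma_j(\lambda)$ omit the term $l=j$. The cost of task $j$ is

$$f_j(\lambda)=\chi_j(\lambda)+\log\det\big(\Sigma_j(\lambda)/\nu\big),\qquad \chi_j(\lambda)=x_j^\top\Sigma_j(\lambda)^{-1}x_j .$$

Both terms are nonnegative. The unknowns are $N$ variance vectors $\Lambda=(\lambda_1,\dots,\lambda_N)$ and an $N\times N$ matrix $W$ whose columns $w_j$ are probability vectors. We write $w^i$ for row $i$, and say that row $i$ *serves* task $j$ if $w_{ij}>0$. Put

$$\gamma_{jl}^{-1}=\sum_i\frac{w_{ij}}{\lambda_{il}},\qquad \mathrm{IS}(a,\lambda)=\sum_l\Big(\frac{a_l}{\lambda_l}-1-\log\frac{a_l}{\lambda_l}\Big),\qquad J_j=\sum_iw_{ij}\,\mathrm{IS}(\gamma_j,\lambda_i).$$

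By the determinant lemma, objective (16) of Wang et al. (2015), with the penalty used in their Lemma 2, is

$$\mathcal L(\Lambda,W)=\sum_j\big[f_j(\gamma_j)+J_j\big]+\beta\|W\|_F^2 .$$

Column $z_j$ of their estimate $Z$ has entries $z_{jj}=0$ and $z_{jl}=\gamma_{jl}\,x_l^\top\Sigma_j(\gamma_j)^{-1}x_j$ for $l\neq j$.

Sparsity arises when variances vanish, so we include this boundary. A pair $(\Lambda,W)$ is *admissible* if, for each task, the vectors $\lambda_i$ serving it have the same support. We compute $\gamma_j$ and $\mathrm{IS}$ on that support and set $\gamma_j=0$ elsewhere. Replacing all zeros by $t\downarrow0$ shows that the infimum is unchanged.

**Lemma 1.** *For all $\nu,\beta>0$, $\mathcal L$ has a global minimizer among admissible pairs.*

**Lemma 2.** *At a global minimizer put $\phi_j=f_j(\gamma_j)+J_j$ and $\mu_j=\phi_j+2\beta\|w_j\|^2$. There are numbers $c_{ij}\in[f_j(\lambda_i),\infty]$ and vectors $a_j\ge0$ such that:*

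*(a) $\phi_j=\sum_iw_{ij}c_{ij}$ (with $0\cdot\infty=0$) and $2\beta w_{ij}=(\mu_j-c_{ij})_+$.*

*(b) If $i$ serves $j$, then $a_j$ has the support of $\lambda_i$ and $f_j(a_j)+\mathrm{IS}(a_j,\lambda_i)\le\mu_j$.*

*(c) If $\omega=\max_{i,j} w_{ij}\le1/2$, every row satisfies $\|w^i\|^2\ge(1-4\omega)\|W\|_F^2/N$.*

All proofs are in the supplement. Part (a) uses the free-energy viewpoint of Neal & Hinton (1998) and has the form of quadratically regularized fuzzy clustering (Miyamoto & Umayahara, 1998). Part (c) lets us pass from an average bound to a statement about every row.

## 4. Analysis

**Definition 1 (Exact Solution).** *A pair $(\Lambda,W)$ is* exact *if:*

*(i) each $z_j$ is supported in the cluster of $j$;*

*(ii) any two points of a cluster are joined by a path of at most four edges in $A$;*

*(iii) the connected components of the bipartite support graph of $W$ partition the tasks into $\mathcal C_1,\dots,\mathcal C_K$.*

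Properties (i) and (ii) strengthen the conclusion of Wang et al. Property (iii) says that $K$ and the labels can also be read from $W$.

**Definition 2 (General Position).** *$Y$ is in general position if $N_k>D_k$ for all $k$ and the following holds. Whenever $y_j$, $j\in\mathcal C_k$, lies in the span of at most $D_k$ other points, there are exactly $D_k$ of them and all belong to $\mathcal C_k$.*

Any $D_k$ points of $\mathcal C_k$ are then independent. No foreign point lies in $\mathcal S_k$, since it could be completed to a basis using points of $\mathcal C_k$.

The generic subspace model of Wang et al. perturbs the subspaces, and the points within them, by independent continuous random variables. It is in general position almost surely. Indeed, a span of other points almost surely misses $y_j$ unless it contains $\mathcal S_k$, and almost surely no foreign point lies in $\mathcal S_k$.

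**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $Y$ be in general position with all $\|y_j\|\le1$, and let $\sigma$ be the smallest nonzero singular value of any of its column submatrices. If*

$$\beta\ge CN^4D^2\log^2(2N/\sigma),\qquad \nu\le e^{-CK\beta},\qquad\varepsilon\le\nu^D,$$

*then every global minimizer is exact. Moreover, the rows split into sets $\mathcal R_1,\dots,\mathcal R_K$ such that $\lambda_i$ is constant on each $\mathcal R_k$ and*

$$w_{ij}=\mathbf 1\{j\in\mathcal C_k\}/|\mathcal R_k|\qquad(i\in\mathcal R_k).$$

*For $\varepsilon=0$ and fixed $\beta$, every limit point of $Z$ as $\nu\to0$ also satisfies (i) and (ii).*

This contains Lemma 2 of Wang et al. It also shows that the rule $\beta=\sqrt{\log(1/\nu)}$ succeeds on every such noiseless data set once $\nu$ is small. Some upper bound on $\beta$ is necessary: if $\beta\to\infty$ at fixed $\nu$, then $W$ tends to the uniform matrix and (iii) fails.

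Theorem 1 allows only $D_k+1$ points per subspace, and its noise tolerance is very small. With more points, the coupling between tasks removes the dependence on $\sigma$ entirely. For $Q\succ0$ write

$$\Delta_Q(\xi)=\xi^\top Q\xi-\|\xi\|^2-\log\det Q.$$

**Definition 3 (Regular Subspace Model).** *The data are $(\tau,M)$-regular if $y_j=U_k\xi_j$ for $j\in\mathcal C_k$, where $U_k\in\mathbb R^{D\times D_k}$ has range $\mathcal S_k$ and singular values in $[1/M,1]$. The $\xi_j$ are independent, identically distributed within each cluster, and satisfy:*

- *$\Pr(\|\xi_j\|>M)\le N^{-2}$;*
- *$\langle\xi_j,v\rangle$ has density at most $M$ for every unit vector $v$;*
- *$\mathbb E\,e^{-\Delta_Q(\xi_j)/\tau}\le1$ for every $Q\succ0$.*

The last requirement is the central condition (van Erven et al., 2015) for the Gaussian log-loss. We measure separation by

$$r=\min\{1,\min_j\|y_j\|\},\qquad s=\min_k\min_{l\notin\mathcal C_k}\frac{\|\Pi_k^\perp y_l\|}{\|y_l\|},\qquad\delta=rs.$$

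Unlike $\sigma$, this margin compares single points with the true subspaces only. Finally set

$$\kappa=\frac1N\sum_k\sqrt{N_k},\qquad m_k=\frac{\sqrt{N_k}}{\kappa}.$$

Then $\sum_km_k=N$, and $m_k=N/K$ for clusters of equal size.

**Theorem 2.** *For every $\tau\ge1$ there is $C=C(\tau)$ with the following property. Let the data be $(\tau,M)$-regular, with*

$$M\ge\max\{D,K,\log N\},\qquad N\ge M^C,\qquad 2\tau\le\beta/m_k\le\log M\ \text{ for all }k.$$

*With probability at least $1-3/N$, every global minimizer is exact, simultaneously for all $\nu$ and all errors satisfying*

$$e^{-M}\le\nu\le\min\{1/N,\ \delta^2/M^C\},\qquad\varepsilon\le\sqrt\nu/N .$$

Both theorems rest on one deterministic criterion. Call $B\subset\mathcal C_k$ *$T$-spread* if it is nonempty and $\max_{j\in B}|\langle y_j,v\rangle|\ge\|v\|/T$ for all $v\in\mathcal S_k$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. At a global minimizer, let $T\ge\max_j\{D,\mu_j,\|y_j\|\}$, and suppose that $\nu\le\delta^2T^{-C_0}$ and $\varepsilon^2\le\nu T^{-C_0}$. Suppose each row has a label in $\{1,\dots,K\}$ such that:*

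*(a) every row $i$ labelled $k$ has $\operatorname{tr}\Sigma(\lambda_i)\le T$ and $\operatorname{tr}(\Pi_k^\perp\Sigma(\lambda_i))\le T\nu$;*

*(b) for any nonempty set of at most $T+2$ rows labelled $k$, the tasks of $\mathcal C_k$ served by all of them form a $T$-spread set.*

*Then properties (i) and (iii) hold, and $\|y_j-Yz_j\|\le T^{C_0}\sqrt\nu$. For each $j\in\mathcal C_k$, the set $B_j$ of points of $\mathcal C_k$ at distance more than two from $j$ in $A$ is not $T$-spread.*

## 5. Examples

**Admissible Distributions:** A standard Gaussian satisfies the central condition with $\tau=2$, because $e^{-\Delta_Q/2}$ is a likelihood ratio. It meets the other two requirements once $M\ge\max\{D,\log N,9\}$. Any fixed distribution with compact support and bounded density on $\mathcal S_k$ is also regular, for some $\tau$ and all large $M$ (Supplement E).

**Arbitrary Arrangements:** Let $\theta=\min_{k\ne k'}\|\Pi_k^\perp\Pi_{k'}\|$. This is positive exactly when no subspace contains another.

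**Corollary 1.** *Suppose the data are $(\tau,M)$-regular with equal cluster sizes, $M\ge\max\{D,K,6\log(N/\theta)\}$, and $N\ge M^{C}$ for a large enough $C=C(\tau)$. Take $a=3$, or $a=2$ if the clusters are Gaussian with all $D_k\ge\log N$. Set $\beta=2\tau N/K$ and $\sqrt\nu=\theta N^{1-a}M^{-C}$. With probability at least $1-5/M$, every global minimizer is exact whenever*

$$\varepsilon\le\theta N^{-a}M^{-C}.$$

For Gaussian clusters $C$ is absolute. Both the required sample size and the inverse noise level are therefore polynomial in $D$, $K$, $1/\theta$ and the condition numbers.

**Polynomially Small Noise Is Necessary:** Take two equally sampled standard Gaussian hyperplanes, with $D\ge3$ and the points in random order. A reflection exchanges the hyperplanes. If $\varepsilon N/\theta\to\infty$, then with probability tending to one each cluster has a point that the adversary can project onto the mirror. Projected points have the same law under both labels, so no method recovers the partition with probability above $1/2+o(1)$. In the Gaussian case with $a=2$, the tolerance is thus within a factor $NM^{O(1)}$ of the best possible for this arrangement.

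## 6. Conclusions

The MTSC objective gives a block-sparse and connected affinity graph at finite parameters and under adversarial noise. With polynomially many Gaussian points, its tolerance is governed by distances to the true subspaces rather than by the worst-conditioned subset of points. The optimal exponents for the noise level and sample size remain open.

# Supplement

## A. Proofs of Lemmas 1 and 2

For a probability distribution $q$ on $\mathbb R^N$ define

$$c_j(q,\lambda)=\nu^{-1}\,\mathbb E_q\Big\|x_j-\sum_{l\ne j}z_lx_l\Big\|^2+2\,\mathrm{KL}\big(q\,\|\,\mathcal N(0,\operatorname{diag}\lambda)\big)\ge0.$$

By the Gibbs variational principle, $\min_qc_j(q,\lambda)=f_j(\lambda)$, attained at the Gaussian posterior. Expanding the Gaussian log-densities gives $\sum_iw_{ij}c_j(q,\lambda_i)=c_j(q,\gamma_j)+J_j$. Hence

$$\mathcal L(\Lambda,W)=\min_{q_1,\dots,q_N}\ \sum_{i,j}w_{ij}c_j(q_j,\lambda_i)+\beta\|W\|_F^2. \tag{1}$$

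The right side is infinite for inadmissible pairs, since Gaussians with different supports are mutually singular.

**Proof of Lemma 1.** Take a minimizing sequence with $W^t\to W$ and with fixed supports for the $\lambda_i^t$. The costs in (1) are nonnegative, and they stay bounded wherever $w_{ij}>0$. Thus $(\Lambda^t,W)$ is also minimizing.

Along this sequence, boundedness of $f_j(\gamma_j)$ bounds $\gamma_{jl}$ for $l\ne j$. Boundedness of $J_j$ bounds $\lambda_{il}/\gamma_{jl}$ above and away from zero, on the support, whenever $i$ serves $j$. So $\lambda_{il}$ can be unbounded only if row $i$ is unused or lies in a component of $W$ whose only task is $l$. In these rows we set coordinate $l$ to zero, which does not increase $\mathcal L$.

A subsequence now converges to an admissible pair. Each $f_j(\gamma_j)$ converges, and each nonnegative term of $J_j$ either converges or is dropped. The limit is a minimizer. ∎

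**Proof of Lemma 2.** Let $q_j$ be the posterior for $\gamma_j$, and put $c_{ij}=c_j(q_j,\lambda_i)$ and $a_{jl}=\mathbb E_{q_j}z_l^2$. Part (a) is the optimality condition for $w_j$ in (1). Part (b) follows from $c_{ij}=c_j(q_j,a_j)+\mathrm{IS}(a_j,\lambda_i)$.

For (c), let $i'$ be a row of largest norm and let $i\neq i'$. Keep the $q_j$ fixed. Replace $\lambda_i$ by $\lambda_{i'}$ and $w_{ij}$ by $w_{i'j}$, and rescale the other entries of each column so that it sums to one. Those entries change by $(w_{ij}-w_{i'j})\tilde w_j$, where $\tilde w_j$ is $w_j$ with entry $i$ removed and renormalized. Note that $\|\tilde w_j\|^2\le2\omega$.

By (a), the cost of column $j$ in (1) changes by

$$\beta\big[w_{ij}^2-w_{i'j}^2+(w_{ij}-w_{i'j})^2\|\tilde w_j\|^2\big].$$

The sum over $j$ is nonnegative, so

$$\|w^{i'}\|^2-\|w^i\|^2\le2\omega(\|w^i\|^2+\|w^{i'}\|^2)\le4\omega\|w^{i'}\|^2.\qquad∎$$

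## B. Proof of Lemma 3

In this section $\lesssim$ hides a factor $T^{O(1)}$ whose exponent does not depend on $C_0$. For matrices it refers to the semidefinite order. We use repeatedly that $x^\top\Sigma^{-1}x\le T$ is equivalent to $xx^\top\preceq T\Sigma$. Fix $k$ and write $\Pi=\Pi_k$.

**Step 1: rows serve one cluster.** If a row $i$ labelled $k$ serves $j$, then $f_j(\lambda_i)\le T$, so $\|\Pi^\perp x_j\|^2\le T^2\nu$. A foreign point has $\|\Pi^\perp x_j\|\ge(s-\varepsilon)r\ge\delta/2$. Hence $j\in\mathcal C_k$.

Any two rows labelled $k$ share a task by hypothesis (b). This proves (iii), and it shows that all $\gamma_j$, $j\in\mathcal C_k$, have the same support.

**Step 2: every task's covariance covers the subspace.** Let $\underline\lambda$ be the coordinatewise minimum of the vectors $\lambda_i$ labelled $k$, and fix one such row $i_0$. Call a coordinate $l$ *low* if $\underline\lambda_l<\lambda_{i_0l}/(30T)$, and choose a row $i(l)$ labelled $k$ that attains its minimum.

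Lemma 2(b) gives $a_j\le3T\lambda_i$ whenever $i$ serves $j$. If both $i_0$ and $i(l)$ serve $j$, then $a_{jl}/\lambda_{i_0l}<1/10$, so $l$ contributes more than $1$ to $\mathrm{IS}(a_j,\lambda_{i_0})$. If there were $\lfloor T\rfloor+1$ low coordinates, hypothesis (b) would give a task with $\mathrm{IS}(a_j,\lambda_{i_0})>T$, contradicting Lemma 2(b). So there are at most $T$.

The tasks served by $i_0$ and all the $i(l)$ therefore form a spread set. Each of them has $a_j\le90T^2\underline\lambda$. Since $f_j(a_j)\le T$ and $\|e_j\|^2\le\nu$, each has $y_jy_j^\top\lesssim\Sigma(\underline\lambda)$. It follows that $\Pi\lesssim\Sigma(\underline\lambda)$.

For any $j\in\mathcal C_k$ we have $\underline\lambda\le\gamma_j\le\sum_iw_{ij}\lambda_i$. Thus $\Sigma(\gamma_j)$ satisfies the trace bounds in (a), and $\Pi\lesssim\Sigma(\gamma_j)$. Write $\Sigma_j=\Sigma_j(\gamma_j)$. Since $\gamma_{jj}\le4T/r^2$ and $x_jx_j^\top\preceq T\Sigma_j$, we obtain

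$$r^2\Pi\lesssim\Sigma_j. \tag{2}$$

**Step 3: foreign variances vanish.** Write $\Sigma_j=G+E$, where $E=\sum_{l\notin\mathcal C_k}\gamma_{jl}x_lx_l^\top$, and put $\rho=\operatorname{tr}(\Pi^\perp E)/\nu\le T$. Foreign points satisfy $\|\Pi^\perp x_l\|\ge s\|x_l\|/4$, so $\operatorname{tr}E\le16\rho\nu/s^2$. For every $v$,

$$v^\top Ev\le2\rho\nu\big(16s^{-2}\|\Pi v\|^2+\|\Pi^\perp v\|^2\big). \tag{3}$$

Insert (3) into (2). The first term is absorbed because $\nu/s^2\le r^2T^{-C_0}$, and the second is controlled by $G\succeq\nu I$. This gives $r^2\Pi\lesssim G$, and then $\Sigma_j\lesssim G$.

Let $\alpha=G^{-1}x_j$. Then $\alpha^\top G\alpha\lesssim1$, so $\|\Pi\alpha\|\lesssim1/r$. Also

$$\nu\Pi^\perp\alpha=\Pi^\perp e_j-\sum_{l\in\mathcal C_k\setminus\{j\}}\gamma_{jl}(x_l^\top\alpha)\,\Pi^\perp e_l .$$

Cauchy–Schwarz and $\sum_l\gamma_{jl}\|e_l\|^2\le4\varepsilon^2T$ give $\|\Pi^\perp\alpha\|\lesssim\varepsilon/\nu$. By (3),

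$$\alpha^\top E\alpha\lesssim\rho\,(\nu/\delta^2+\varepsilon^2/\nu).$$

By convexity, deleting $E$ raises $\chi_j$ by at most $\alpha^\top E\alpha$. By concavity, it lowers the log-determinant by at least $\operatorname{tr}(\Sigma_j^{-1}E)$. This is at least $\rho/T$, because $x^\top\Sigma_j^{-1}x\ge\|\Pi^\perp x\|^2/(T\nu)$. For large $C_0$, deletion therefore strictly lowers $f_j$ unless $E=0$.

Now set all foreign coordinates to zero in all rows labelled $k$. This preserves admissibility, increases no $J_j$, and affects no other cluster. Optimality forces $E=0$, proving (i).

**Step 4: short paths.** Put $\alpha_j=\Sigma_j^{-1}x_j$ and $\chi_j=x_j^\top\alpha_j$. Then $\nu\|\alpha_j\|^2\le\chi_j\le T$ and $x_j-Xz_j=\nu\alpha_j$. The Cauchy–Schwarz estimate of Step 3 gives

$$\|Xz_j-Yz_j\|\lesssim\varepsilon,\qquad\|y_j-Yz_j\|\lesssim\sqrt\nu .$$

Let $j'\in B_j$ and $l\in\operatorname{supp}z_{j'}$. Then $l\ne j$ and $z_{jl}=0$, while $\gamma_{jl}>0$ by the common support. Hence $x_l\perp\alpha_j$, and so $Xz_{j'}\perp\alpha_j$. Since $Yz_{j'}\in\mathcal S_k$,

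$$|\langle y_{j'},\Pi\alpha_j\rangle|\lesssim\varepsilon\|\alpha_j\|+\sqrt\nu\,\|\Pi\alpha_j\|.$$

If $B_j$ were spread, this would give $\|\Pi\alpha_j\|\lesssim\varepsilon\|\alpha_j\|$. Then $\chi_j\lesssim\varepsilon\|x_j\|\sqrt{\chi_j/\nu}$, that is, $\chi_j\lesssim\|x_j\|^2\varepsilon^2/\nu$. But $\chi_j\ge\|x_j\|^2/\operatorname{tr}\Sigma_j\ge\|x_j\|^2/T$, a contradiction for large $C_0$. ∎

## C. Proof of Theorem 1

Put $L=\log(1/\nu)$, $R=e^{4K\beta}$ and $H=C_1D\log(2N/\sigma)$. The absolute constant $C_1$ is chosen first, and $C$ afterwards. Step 1 quantifies the familiar rank-counting behaviour of the sparse Bayesian cost (Wipf & Rao, 2004).

**Step 1: one task.** Fix $j\in\mathcal C_k$ and put $d=D_k$. We claim that $f_j(\lambda)\le dL+3K\beta$ implies

$$f_j(\lambda)\ge dL-H+\chi_j(\lambda)/2, \tag{4}$$

$$\lambda_l\le R\ \ (l\ne j),\qquad\lambda_l\le R\nu\ \ (l\notin\mathcal C_k),\qquad\lambda_l\ge1/R\ \text{ for at least $d$ indices }l\in\mathcal C_k\setminus\{j\}. \tag{5}$$

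In particular, $f_j\ge dL-H$ everywhere.

Since $f_j(\lambda)\le DL$, we have $\lambda_l\|x_l\|^2\le\nu^{1-D}$ for $l\ne j$. Hence $\sum_{l\ne j}\lambda_l\|e_l\|^2\le\nu$. The matrix $\Sigma'=\nu I+\sum_{l\ne j}\lambda_ly_ly_l^\top$ is therefore within a factor $3$ of $\Sigma_j(\lambda)$. With $\chi=\chi_j(\lambda)$, this gives $y_j^\top\Sigma'^{-1}y_j\le6(\chi+1)$.

Scan the points $y_l$, $l\ne j$, by decreasing weight, keeping each one that is independent of those already kept. At least $d+1$ are kept. Call their weights $t_1\ge t_2\ge\cdots$.

If $y_j$ is outside the span of the first $p-1$ kept points, its distance from that span is at least $\sigma$. Testing $\Sigma'$ in the direction of this distance gives $\sigma^2\le6(\chi+1)(\nu+Nt_p)$. Since $\chi\le DL$,

$$t_p\ge t:=\frac{\sigma^2}{12N(\chi+1)}.$$

By general position this applies to every $p\le d$. It also applies to $p=d+1$ unless the first $d$ kept points belong to $\mathcal C_k$.

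For $n\in\{d,d+1\}$, the Cauchy–Binet formula gives $\det(\Sigma'/\nu)\ge\prod_{p\le n}(\sigma^2t_p/\nu)$. Using $\chi/2-n\log(1+\chi)\ge-n\log(2n)$, we get

$$f_j(\lambda)\ge\chi/2+nL-H+\sum_{p\le n}\log(t_p/t).$$

The case $n=d$ gives (4), $t_1\le R$ and $\chi\le8K\beta$, whence $t\ge1/R$. The case $n=d+1$ gives $t_{d+1}\le R\nu t<t$. So the first $d$ kept points belong to $\mathcal C_k$, and foreign weights are at most $t_{d+1}$. This proves (5).

Conversely, take $\lambda^*_k=\sigma^{-2}\mathbf 1_{\mathcal C_k}$. The factor-$3$ comparison holds again, and $\Sigma'\succeq\Pi_k$. Thus $\chi_j(\lambda_k^*)\le12$ and $f_j(\lambda_k^*)\le dL+H$.

**Step 2: rows serve one cluster.** Compare a minimizer with the pair that gives cluster $k$ uniform weights on $N_k$ copies of $\lambda_k^*$. This yields

$$\sum_k\sum_{j\in\mathcal C_k}(\phi_j-D_kL+H)+\beta\|W\|_F^2\le2NH+K\beta.$$

All terms are nonnegative, so $\mu_j\le D_kL+3K\beta$. Step 1 therefore applies to $\gamma_j$ and to each $\lambda_i$ serving $j$.

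Since $R\nu<1/R$, (5) prevents a row from serving two clusters. No row is unused, because copying a used row into it and sharing the weights equally would lower $\mathcal L$. This defines the sets $\mathcal R_k$.

**Step 3: the rows of a cluster coincide.** Let $u$ be the uniform probability vector on $\mathcal R_k$, and put $F_j=J_j+\beta\|w_j-u\|^2$ for $j\in\mathcal C_k$. Compare with the pair that uses $\lambda_k^*$ on these rows and $u$ on these tasks. By (4),

$$\sum_{j\in\mathcal C_k}\big(\chi_j(\gamma_j)/2+F_j\big)\le2NH.$$

Hence $w_{ij}\ge1/(2N)$ on $\mathcal R_k\times\mathcal C_k$. These rows have a common support, and on it $v_{il}:=\gamma_{jl}/\lambda_{il}\le2N$. The elementary inequality

$$(v-1)^2\le2\max\{1,v\}\,(v-1-\log v) \tag{6}$$

gives $\sum_{i\in\mathcal R_k}(v_{il}-1)^2\le8N^2J_j$.

Let $\bar\gamma$ be the uniform harmonic mean of the $\lambda_i$, $i\in\mathcal R_k$. Since $\gamma_{jl}/\bar\gamma_l-1=\sum_i(u_i-w_{ij})(v_{il}-1)$,

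$$\rho_j:=\max_l|\gamma_{jl}/\bar\gamma_l-1|\le3N\sqrt{J_j}\,\|w_j-u\|\le\frac{3NF_j}{2\sqrt\beta}\le\frac12.$$

Thus $\Sigma_j(\gamma_j)$ lies between $(1\pm\rho_j)\Sigma_j(\bar\gamma)$, and

$$f_j(\bar\gamma)-f_j(\gamma_j)\le\rho_j\big(\chi_j(\gamma_j)+2D\big)\le6NH\rho_j\le F_j/2,$$

using $\sqrt\beta\ge18N^2H$. Replacing these rows by $\bar\gamma$ and these columns by $u$ lowers $\mathcal L$ by at least $\sum_jF_j/2$. So every $F_j=0$, which gives the asserted form of $(\Lambda,W)$.

**Step 4: exactness.** Apply Lemma 3 with $T=\nu^{-1/(4C_0)}$. Its numerical conditions hold because $\mu_j\le DL$ and $\delta\ge\sigma^2$. Hypothesis (a) follows from (5), applied to two tasks of the cluster. Hypothesis (b) holds because any $D_k$ points of $\mathcal C_k$ are $(\sqrt D/\sigma)$-spread.

It follows that $|B_j|<D_k$. Also $\|y_{j'}-Yz_{j'}\|\le\nu^{1/4}<\sigma$, so every $z_{j'}$, $j'\in\mathcal C_k$, has at least $D_k$ nonzero entries. One of them is outside $B_j$, proving (ii).

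Finally let $\varepsilon=0$ and $\nu\to0$ with $\beta$ fixed. By (i) and (5), the variances are bounded, and $\alpha_j\in\mathcal S_k$ is bounded above and away from zero. Pass to a convergent subsequence. In the limit $y_{j'}=Yz_{j'}$, so $z_{j'}$ has at least $D_k$ nonzero entries. Meanwhile $\alpha_j$ is orthogonal to fewer than $D_k$ points of $\mathcal C_k$. Hence $j$ and $j'$ are adjacent or share a neighbour. ∎

## D. Proof of Theorem 2

In this section $\lesssim$, $\gtrsim$ and $\tilde O$ hide factors $M^{O(1)}$ whose exponents depend only on $\tau$. The constant $C$ is chosen last. For $j\in\mathcal C_k$ put

$$b_k=\beta/m_k,\qquad g_j=\|\xi_j\|^2+\log\det(U_k^\top U_k/\nu),\qquad\mu_j^0=g_j+2b_k,\qquad\pi_k=\mathbf 1_{\mathcal C_k}/m_k.$$

The condition on $\beta$ implies that $N_k$, $m_k$ and $\beta$ equal $N$ up to hidden factors. Also $\|\pi_k\|^2=\kappa^2\in[1/N,K/N]$, and

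$$\sum_j\mu_j^0=\sum_jg_j+2\beta N\kappa^2. \tag{7}$$

The proof bounds what any single row can gain and then sums over rows, in the spirit of the duality for mixture likelihoods (Lindsay, 1983).

**Step 1: three events.** Each event below fails with probability at most $1/N$, the third on the first event. None depends on $\nu$ or on the errors.

*First event.* All $\|\xi_j\|\le M$. Then $0\le\mu_j^0\lesssim1$.

*Second event.* In every cluster, uniformly over sets $\{\xi:\xi^\top B\xi<t\}$, empirical frequencies and probabilities differ by $\tilde O(N^{-1/2})$.

This follows from the Vapnik–Chervonenkis (1971) inequality. For $n$ samples and VC dimension $V$, it bounds the deviation by $O(\sqrt{(V\log n+\log(1/p))/n})$ with probability $1-p$. Here $V\le D^2+1$.

A slab $|\langle\xi,v\rangle|<1/(8M)$, $\|v\|=1$, has probability at most $1/4$. So every subset containing at least half of a cluster is $8M^2$-spread, and $\hat C_k:=N_k^{-1}\sum_{j\in\mathcal C_k}y_jy_j^\top\gtrsim\Pi_k$.

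*Third event.* For $0\prec Q\preceq e^MI$ and $u\ge0$ define

$$h(\xi)=\Big(1-\frac{\Delta_Q(\xi)+u}{2b_k}\Big)_+ .$$

The event is that, uniformly in $k$, $Q$ and $u$,

$$\sum_{j\in\mathcal C_k}\Big[h(\xi_j)^2+\tfrac14\big(h(\xi_j)-1\big)^2\Big]\le N_k+\tilde O(1). \tag{8}$$

To prove this, note that $h^4\le e^{-2\Delta_Q/b_k}$. Since $b_k\ge2\tau$, the central condition and Jensen's inequality give $\mathbb Eh^4\le1$. Hence $v:=\mathbb E(h^2-1)^2\le2(1-\mathbb Eh^2)$. The function $\psi=h^2-1+\frac14(h-1)^2$ therefore satisfies $\mathbb E\psi\le-v/4$ and $\mathbb E\psi^2\le2v$.

On $\|\xi\|\le M$ we have $h\lesssim1$, so $\psi\le B$ there for some $8\le B\lesssim1$. From $e^x\le1+x+x^2$ for $x\le1$ we get $\mathbb E\,e^{\min(\psi,B)/B}\le1$. Thus $\sum_j\min(\psi(\xi_j),B)$ exceeds $t$ with probability at most $e^{-t/B}$.

Parametrize $h$ by $(Q,u-\log\det Q)$. The second parameter is at least $-M^2$. If it exceeds $M^2+2b_k$, then $h$ vanishes on the sample and (8) is trivial. The remaining parameter set has a $1/N$-net of log-cardinality $\tilde O(1)$. On $\|\xi\|\le M$, $\psi$ is $\tilde O(1)$-Lipschitz in these parameters. A union bound proves (8).

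**Step 2: a competitor.** Let $\lambda_k^*=\mathbf 1_{\mathcal C_k}/N_k$. Since $\|e_l\|\le M\sqrt\nu/N$, the quadratic forms $\Sigma(\lambda_k^*)$ and $\nu I+\hat C_k$ agree up to a factor $1+\tilde O(1/N)$. For $j\in\mathcal C_k$, omitting point $j$ lowers the determinant and changes the quadratic term $t\lesssim1$ into $t/(1-t/N_k)$. Since $\nu\le1/N$,

$$f_j(\lambda_k^*)\le y_j^\top\hat C_k^{+}y_j+\log\det\big(\hat C_k|_{\mathcal S_k}/\nu\big)+\tilde O(1/N).$$

The sample covariance maximizes the Gaussian likelihood, so the first two terms sum over $\mathcal C_k$ to at most $\sum_{j\in\mathcal C_k}g_j$.

Choose positive integers $n_k$ with $|n_k-m_k|<1$ and $\sum_kn_k=N$. Give cluster $k$ uniform weights on $n_k$ copies of $\lambda_k^*$. Then

$$\|W\|_F^2=\kappa^2\sum_k\frac{m_k^2}{n_k}=\kappa^2\Big(N+\sum_k\frac{(m_k-n_k)^2}{n_k}\Big)\le\kappa^2(N+K).$$

Therefore

$$\min\mathcal L\le\sum_jg_j+\beta N\kappa^2+\tilde O(1). \tag{9}$$

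**Step 3: a bound for any row.** We claim that every $\lambda\ge0$ has a label $k$ and a vector $p$ such that

$$2\beta p_j\ge\big(\mu_j^0-f_j(\lambda)\big)_+\ \ \text{for all }j,\qquad\|p\|^2+\tfrac14\|p-\pi_k\|^2\le\kappa^2+\tilde O(N^{-2}). \tag{10}$$

Moreover, either $\|p\|^2+\frac14\|p-\pi_k\|^2\le\frac34\kappa^2$, or

$$\operatorname{tr}\Sigma(\lambda)\lesssim1,\qquad\operatorname{tr}\big(\Pi_k^\perp\Sigma(\lambda)\big)\lesssim\nu. \tag{11}$$

Write $\Sigma=\Sigma(\lambda)$ and $Q_k=U_k^\top\Sigma^{-1}U_k\preceq e^MI$. Let $u_k\ge0$ be the log-determinant of the compression of $\Sigma/\nu$ to $\mathcal S_k^\perp$. For $j\in\mathcal C_k$, the Schur complement formula gives

$$G_j:=y_j^\top\Sigma^{-1}y_j+\log\det(\Sigma/\nu)=g_j+\Delta_{Q_k}(\xi_j)+u_k.$$

So $(\mu_j^0-G_j)_+=2\beta h_j/m_k$, where $h_j=h(\xi_j)$ is computed with $(Q_k,u_k)$.

Let $\ell_j=\lambda_jx_j^\top\Sigma^{-1}x_j$. Then $\sum_j\ell_j\le D$ and $\det\Sigma_j(\lambda)=(1-\ell_j)\det\Sigma$. If $\ell_j\le1/2$ and $f_j(\lambda)\le\mu_j^0$, the bound $e_j^\top\Sigma^{-1}e_j\lesssim N^{-2}$ gives $G_j\le f_j(\lambda)+2\ell_j+\tilde O(1/N)$. If $\ell_j>1/2$, then $\mu_j^0\lesssim\ell_j$. The first part of (10) therefore holds with

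$$p_j=h_j/m_k+p_j',\qquad p'\ge0,\qquad\|p'\|_1\lesssim1/N.$$

All entries of $p$ and $\pi_k$ are $\tilde O(1/N)$. So $p'$ changes the quadratic expression in (10) by only $\tilde O(N^{-2})$, and we ignore it below.

*Case 1: $\sum_{j\in\mathcal C_k}h_j^2\le N_k/(4K)$ for all $k$.* Then $\|p\|^2\le\kappa^2/4$. For any label the quadratic expression is at most $9\kappa^2/16$, so the first alternative holds.

*Case 2: some $k$ violates this bound.* Since $h_j\lesssim1$, a fraction $\gtrsim1$ of $\mathcal C_k$ has $h_j>0$. Let $a$ be the least eigenvalue of $Q_k$, with unit eigenvector $v$, and put $Q'=Q_k+M^{-2}vv^\top$. Points of $\mathcal C_k$ with $h_j>0$ satisfy

$$\Delta_{Q'}(\xi_j)<-t,\qquad t=u_k+\log\big(1+1/(aM^2)\big)-2b_k-1.$$

The set $\{\Delta_{Q'}<-t\}$ has probability at most $e^{-t/\tau}$ by Markov's inequality, and probability $\gtrsim1$ by the second event. Since $b_k\le\log M$, we conclude that $e^{u_k}\lesssim1$ and $1/a\lesssim1$.

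The compression of $\Sigma$ to $\mathcal S_k^\perp$ has norm at most $\nu e^{u_k}$, which gives the second part of (11). For $y\in\mathcal S_k$ and $w\in\mathcal S_k^\perp$,

$$y^\top\Sigma y\le2(y+w)^\top\Sigma(y+w)+2\nu e^{u_k}\|w\|^2\le(2+2e^{u_k})\,(y+w)^\top\Sigma(y+w).$$

Minimizing the last quadratic form over $w$ gives the Schur complement, whose value is at most $\|y\|^2/a$. This gives the first part of (11).

A foreign point now has $G_j\ge\delta^2/(\nu e^{u_k})>\mu_j^0$, and so $h_j=0$. Dividing (8) by $m_k^2$ proves (10).

**Step 4: summing over rows.** Take a global minimizer. Let $P$ have as rows the vectors $p^i$ that Step 3 gives for the $\lambda_i$, and let $P^0$ have the corresponding rows $\pi_{k(i)}$. By Lemma 2(a) and (10),

$$\zeta_j:=\phi_j-\mu_j^0+2\beta\sum_iw_{ij}P_{ij}\ge0.$$

Completing the square,

$$\mathcal L=\sum_j(\mu_j^0+\zeta_j)+\beta\|W-P\|_F^2-\beta\|P\|_F^2.$$

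Together with (7), (9) and (10), this yields

$$\sum_j\zeta_j+\beta\|W-P\|_F^2+\tfrac\beta4\|P-P^0\|_F^2\lesssim1. \tag{12}$$

Let $\eta_j=\beta\sum_i(w_{ij}-P_{ij})^2$. Since $2\beta\|w_j\|^2\le\mu_j$,

$$\mu_j-\mu_j^0=\zeta_j+2\beta\sum_iw_{ij}(w_{ij}-P_{ij})\le\zeta_j+\sqrt{2\mu_j\eta_j}.$$

Hence $\mu_j\le2(\mu_j^0+\zeta_j+\eta_j)\lesssim1$ for every $j$, and $\omega\le\max_j\mu_j/(2\beta)\lesssim1/N$. By (12), the vector $t=(\mu-\mu^0)_+/(2\beta)$ also satisfies $\|t\|\lesssim1/N$.

**Step 5: every row is nearly ideal.** By (12), $\|W-P^0\|_F\lesssim N^{-1/2}$, while $\|P^0\|_F^2=N\kappa^2$. Lemma 2(c) then gives, for every row,

$$\|w^i\|^2\ge\kappa^2-\tilde O(N^{-3/2}).$$

Lemma 2(a) gives $0\le w^i\le p^i+t$ coordinatewise. Therefore $\|p^i+t-w^i\|^2\le\|p^i+t\|^2-\|w^i\|^2$, and

$$\|p^i+t-w^i\|^2+\tfrac14\|p^i-\pi_{k(i)}\|^2\le\|p^i\|^2+\tfrac14\|p^i-\pi_{k(i)}\|^2-\kappa^2+\tilde O(N^{-3/2}).$$

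The left side is nonnegative, so the first alternative of Step 3 is impossible. Every row thus satisfies (11). By (10) we also get $\|w^i-\pi_{k(i)}\|^2\lesssim N^{-3/2}$. Each unserved task of $\mathcal C_{k(i)}$ contributes $m_{k(i)}^{-2}$ to this quantity, so the row misses only $\tilde O(\sqrt N)$ tasks of its cluster.

Choose $T=M^{O(1)}$ large enough for (11), for the bound on $\mu_j$, and for $T\ge8M^2$. Any $T+2$ rows labelled $k$ together miss $\tilde O(\sqrt N)<N_k/2$ tasks. All hypotheses of Lemma 3 now hold for large $C$, giving (i), (iii) and $|B_j|<N_k/2$. Any two balls of radius two in a cluster therefore intersect, which gives (ii). ∎

## E. Proofs for Section 5

**Proof of Corollary 1.** For $k\ne k'$ choose a unit vector $v\perp\mathcal S_k$ with $\|\Pi_{k'}v\|\ge\theta$. For $l\in\mathcal C_{k'}$, the variable $\langle y_l,v\rangle$ has density at most $M^2/\theta$. A union bound gives $\|\Pi_k^\perp y_l\|\ge\theta/(NM^4)$ for all foreign pairs, except with probability $2/M$. On the first event of Supplement D, $s\ge\theta/(NM^5)$.

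In the same way, $r\ge1/(NM^3)$ except with probability $2/M$. For Gaussians with $D_k\ge\log N$ we have $\Pr(\|\xi\|\le e^{-2})\le e^{-2D_k}\le N^{-2}$, so $r\ge e^{-2}/M$ except with probability $1/N$. In both cases $\delta\ge\theta N^{1-a}M^{-8}$, and Theorem 2 applies after enlarging $C$. ∎

**Bounded densities with compact support.** After scaling the data and whitening, assume $\mathbb E\xi\xi^\top=I_d$. Let $R\ge1$ bound both $\|\xi\|$ and the densities of its unit marginals. Apply Hölder's inequality in an eigenbasis of $Q$. The central condition then holds with $\tau=d/\eta$, provided that every unit marginal $\zeta$ satisfies

$$a^\eta\,\mathbb Ee^{-t\zeta^2}\le1\qquad\text{for all }a>0,\quad t=\eta(a-1).$$

Take $\eta\le1/(4R^2)$. Since $t\zeta^2\ge-1$ and $\mathbb E\zeta^4\le R^2$, we have $\mathbb Ee^{-t\zeta^2}\le e^{-t+t^2R^2}$. By (6), this settles all $a\le1/(2\eta R^2)$.

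For larger $a$ we have $t\ge1/(4R^2)$, and so

$$a^\eta\,\mathbb Ee^{-t\zeta^2}\le\eta^{-\eta}(1+t)^\eta\min\big\{e^{-3/(16R^2)},\,R\sqrt{\pi/t}\big\}.$$

The second bound in the minimum makes this at most one for $t\ge t_0(R)$, uniformly in $\eta\le1/4$. The first makes it at most one for $t\le t_0(R)$ once $\eta$ is small enough. ∎
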